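# Distributed Predicate Evaluation without Preemption: Randomized Ratio 2k and Deterministic Ratio O(k log k)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query with $k$ expensive predicates can be answered by $k$ processors, one for each predicate. The "max" problem asks to finish as early as possible when no evaluation may be interrupted. Feder, Motwani, O'Callaghan, Panigrahy and Thomas gave a polynomial-time online algorithm with approximation ratio $O(k\log^2 k)$. They also proved lower bounds of $k$ for deterministic and $(k+1)/2$ for randomized algorithms.

We give a randomized polynomial-time algorithm with expected ratio below $2k$, for arbitrary costs and any predicate values fixed in advance. The optimal randomized polynomial-time ratio is therefore $\Theta(k)$. In deterministic polynomial time we obtain ratio $(1+o(1))k\ln k$, and ratio $O(k)$ when the number of tuples is $2^{O(k)}$. For two processors we lower the polynomial-time bounds from $3$ to $2.88$ for deterministic algorithms and from $8/3$ to $2.55$ for randomized ones.

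Classification: Online Algorithms, Distributed Databases

## 1 Introduction

When a database holds images, documents or recordings, most of the time spent on a query may go to evaluating predicates. Suppose that an insurance claim joins a photograph, a scanned invoice and a recorded call. An auditor wants all claims in which the photograph shows water damage, the invoice is for plumbing, and the caller mentions a storm. Each test runs on its own server, and one object may occur in many claims. A single negative answer discards every claim containing that object, so the response time depends heavily on which objects are tested first.

Bouganim *et al.* [5] and Laber *et al.* [11, 12] studied such queries for two predicates, and Feder *et al.* [10] for $k$ predicates. As in the priced information model of Charikar *et al.* [7], an algorithm is compared with the best set of evaluations that proves the answer.

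Feder *et al.* found the optimal deterministic ratio, namely $k$, in two of their three models. One measures total work ("sum"), and the other measures response time when evaluations can be suspended ("partial max"). In the third model ("max"), an evaluation runs to completion once started, as a call to an external service usually does. There they left a gap of order $\log^2 k$, which is the subject of this paper.

### 1.1 Problem Statement

The input is a hypergraph $G=(V,E)$ whose vertices are partitioned into $V_1,\dots,V_k$, with $k\ge2$. Every hyperedge is nonempty and has at most one vertex in each part. Each vertex $v$ has a known rational cost $w(v)\ge0$ and a hidden value, true or false. A hyperedge is true if all its vertices are true.

Processor $j$ queries vertices of $V_j$ one at a time. A query to $v$ occupies it for $w(v)$ consecutive time units, after which all processors know the value of $v$. For $Q\subseteq V$ write
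$$w(Q)=\sum_{v\in Q}w(v),\qquad \ell(Q)=\max_j w(Q\cap V_j).$$

A *certificate* is a set containing all vertices of every true hyperedge and a false vertex of every other hyperedge. An algorithm must query a certificate, and its cost is the elapsed time. The offline optimum $T$ is the minimum of $\ell(S)$ over all certificates $S$. The algorithm does not know $T$.

An algorithm has ratio $\rho$ if its cost is at most $\rho T$ on every instance. For a randomized algorithm we take the expected cost, and the hidden values are fixed before any coin is tossed. We count a toss of a coin with rational bias as one step.

### 1.2 Summary of Results

With unlimited computation, ratio $k$ is easy to obtain (see Section 2), so the question concerns efficient algorithms. Theorem 15 of [10] gives ratio $k^2-k+1$ in polynomial time. For $k\ge13$ it also gives $k(2\log_5(k-1)+c_k)^2+1$, where $0.2229<c_k<0.5177$. The journal version [6] retains the bound $O(k\log^2k)$, and we know of no later improvement, with or without randomization.

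The table compares polynomial-time upper bounds with the known lower bounds.

| | Previous | This paper | Lower bound |
|---|---|---|---|
| $k=2$, deterministic | $3$ [12] | $2.88$ | $2$ [12] |
| $k=2$, randomized | $8/3$ [11] | $2.55$ | $3/2$ [11] |
| any $k$, deterministic | $O(k\log^2k)$ [6, 10] | $(1+o(1))k\ln k$ | $k$ [10] |
| any $k$, randomized | $O(k\log^2k)$ [6, 10] | $17(7k-2)/60<2k$ | $(k+1)/2$ [10] |

Sections 3 and 4 treat two processors. Section 5 gives the deterministic bound for general $k$, and a second deterministic algorithm with ratio $10(k+\log_2|E|)$. Section 6 contains the main result, Theorem 5, which removes both logarithms by randomization and is within a factor of 4 of the lower bound for every $k$. We do not obtain a deterministic $O(k)$ ratio on all instances; Section 7 lists this among the open problems.

## 2 Preliminaries

Fix the hidden values and an optimal certificate $S$. Then $w(S)\le kT$, and $w(v)\le T$ for all $v\in S$. Vertices of cost zero are queried at the outset, so all unqueried vertices have positive cost.

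A hyperedge is *live* if it has an unqueried vertex and no vertex known to be false. The unqueried vertices of a live hyperedge form its *residual edge*. When no hyperedge is live, the queried vertices form a certificate and the algorithm stops.

Our algorithms work in phases. A phase chooses a set $Q$ of unqueried vertices and queries all of them, which takes time $\ell(Q)$. It is a *covering phase* if $Q$ meets every residual edge. The next two lemmas restate facts used in [10].

**Lemma 1** *At all times $S$ meets every residual edge. After $k-1$ covering phases, an algorithm can finish with one more phase, which queries a subset of $S$.*

PROOF: Let $e$ be a live hyperedge. If $e$ is true, then $e\subseteq S$. Otherwise $S$ contains a false vertex of $e$, and this vertex is unqueried because $e$ is live.

A covering phase shortens every residual edge that survives it. After $k-1$ such phases all residual edges are singletons. Their union is contained in $S$, and querying it leaves no live hyperedge. ■

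We call this last phase the *closing phase* and denote its set by $Q^*$. Note that $\ell(Q^*)\le\min(T,w(Q^*))$. The lemma also shows that a covering phase of length at most $T$ always exists, which gives ratio $k$ by exhaustive search.

In polynomial time we use the edge packing of Bar-Yehuda and Even [3] instead. Sums involving $z_v$ or $p_v$ below range over the vertices that are unqueried at the start of the phase.

**Lemma 2** *If some hyperedge is live, one pass over the residual edges yields a number $Y>0$ and values $z_v\in[0,1]$ such that*

1. *every residual edge has a vertex with $z_v=1$;*
2. *$\sum_{v\in V_j}w(v)z_v\le Y$ for every $j$;*
3. *$\sum_{v\in S}w(v)z_v\ge Y$.*

PROOF: Start with $Y=0$ and $z=0$. For each residual edge $e$ in turn, let $\delta=\min_{v\in e}w(v)(1-z_v)$. Add $\delta$ to $Y$, and add $\delta/w(v)$ to $z_v$ for each $v\in e$. Some vertex of $e$ now has $z_v=1$. The sum in (2) grows by at most $\delta$, since $|e\cap V_j|\le1$. The sum in (3) grows by at least $\delta$, by Lemma 1. The first $\delta$ is positive. ■

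Querying only the vertices with $z_v=1$ gives a covering phase of length at most $Y$. However, $Y$ may be as large as $kT$, and a long phase of this kind may miss $S$ altogether. We therefore also query some vertices with $z_v<1$, so that a long phase makes progress on $S$.

## 3 Deterministic Algorithm for Two Processors

For $k=2$, the covering phase just described takes at most $2T$ and the closing phase at most $T$. This matches the bound of 3 due to Laber *et al.* [12]. Choosing among three thresholds does better.

**Theorem 1** *For $k=2$, the max problem has a deterministic polynomial-time online algorithm with ratio $2.88$.*

PROOF: Apply Lemma 2, and let $Q_\theta=\{v:z_v\ge\theta\}$. We claim that some $\theta\in\{\frac13,\frac67,1\}$ satisfies
$$\ell(Q_\theta)\le\frac{1.88\,Y}{1+\theta}.$$
Otherwise the same part $V_j$ violates this bound for two of the thresholds, say $\theta<\theta'$. Then Lemma 2(2) gives
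$$Y\ge\theta\,w(Q_\theta\cap V_j)+(\theta'-\theta)\,w(Q_{\theta'}\cap V_j)>1.88\,Y\left(\frac{\theta}{1+\theta}+\frac{\theta'-\theta}{1+\theta'}\right).$$
For the three possible pairs, the last factor equals $\frac{83}{156}$, $\frac7{12}$ or $\frac{97}{182}$. Each exceeds $\frac{25}{47}=1/1.88$, a contradiction.

The algorithm queries such a set $Q_\theta$, which is a covering phase, and then runs the closing phase. Let $r=\ell(Q^*)\le T$. Every vertex of $Q^*$ lies in $S$ and has $z_v<\theta$, so Lemma 2(3) gives
$$Y\le w(S)-(1-\theta)w(Q^*)\le2T-(1-\theta)r.$$
The total time is thus at most
$$1.88\,\frac{2T-(1-\theta)r}{1+\theta}+r.$$
Since $\theta\ge\frac13$, this expression increases with $r$. At $r=T$ it equals $2.88\,T$. ■

## 4 Randomized Algorithm for Two Processors

Laber, Parekh and Ravi [11] used LP rounding and randomization to obtain ratio $8/3$. By Lemma 2(3), querying each $v$ with probability $z_v$ takes expected cost at least $Y$ out of $S$. This charging idea also underlies Pitt's vertex cover algorithm [13]. Our difficulty is that a phase lasts until its slowest processor finishes.

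The next lemma controls all processors together. Within a part it uses the pairwise rounding of Ageev and Sviridenko [2] and Srinivasan [14]. The last decision in every part is made by one shared random number.

**Lemma 3** *Suppose each unqueried vertex $v$ has a probability $p_v\in[0,1]$ and a size $s_v\ge w(v)$, with $\sum_{v\in V_j}s_vp_v\le Y$ for every $j$. In polynomial time one can draw a set $Q$ with $\Pr[v\in Q]=p_v$ for all $v$. Moreover, there are random numbers $\pi_1,\dots,\pi_k\in[0,1)$, and a number $U$ uniform on $[0,1]$ and independent of them, such that for every $j$:*

1. *if $U\ge\pi_j$, then $w(Q\cap V_j)\le Y$;*
2. *if $U<\pi_j$, then $w(Q\cap V_j)\le Y+w(u)-\pi_js_u$ for some $u\in V_j$ with $0<p_u<1$.*

PROOF: Start with $x=p$. While some part has two vertices $u,v$ with $x_u,x_v\in(0,1)$, replace these values by $x_u+\delta/s_u$ and $x_v-\delta/s_v$. The values of $\delta$ that keep both in $[0,1]$ form an interval with $0$ in its interior. Choose $\delta$ at random from the two endpoints so that its mean is zero.

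Each step preserves every sum $\sum_{v\in V_j}s_vx_v$ and every expectation $\mathbb E[x_v]$. It also makes one more coordinate integral, and integral coordinates never change.

At the end $V_j$ has at most one vertex $u_j$ with a fractional value. Let $\pi_j$ be that value, or $0$ if there is no such vertex. Now draw $U$. Let $Q$ consist of the vertices with $x_v=1$ and those $u_j$ for which $U<\pi_j$. Then $\Pr[v\in Q]=\mathbb E[x_v]=p_v$.

The vertices of $V_j$ with $x_v=1$ have total size at most $Y$, and at most $Y-\pi_js_{u_j}$ if $u_j$ exists. Costs do not exceed sizes, so (1) and (2) follow. Only the position of $U$ among the $k$ rationals $\pi_j$ needs to be sampled. ■

**Theorem 2** *For $k=2$, the max problem has a randomized polynomial-time online algorithm with expected ratio $2.55$.*

PROOF: Apply Lemma 2, and set $B=\lambda Y$ with $\lambda=\frac{33}{40}$. Let $p_v=z_v$ if $z_v=1$ or $w(v)\le B$, and let $p_v=0$ otherwise. Draw $Q$ by Lemma 3 with $s_v=w(v)$. Query $Q$, which contains every vertex with $z_v=1$, and then run the closing phase.

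Part $j$ exceeds $Y$ only when $U<\pi_j$, and then by at most $(1-\pi_j)B$. Condition on $\pi_1,\pi_2$, say with $\pi_1\le\pi_2$. The expected value of $\ell(Q)-Y$ is at most
$$B\big(\pi_1(1-\pi_1)+(\pi_2-\pi_1)(1-\pi_2)\big).$$
The factor after $B$ is the sum of the pairwise products of $\pi_1$, $\pi_2-\pi_1$ and $1-\pi_2$. These three numbers sum to 1, so the factor is at most $\frac13$. Hence $\mathbb E[\ell(Q)]\le(1+\lambda/3)Y$.

If $T>B$, then $Y<T/\lambda$, and the expected total time is at most
$$\left(\frac1\lambda+\frac13+1\right)T=\frac{28}{11}T<2.55\,T.$$

If $T\le B$, then $p_v=z_v$ on $S$, so $\mathbb E[w(S\cap Q)]\ge Y$. It follows that $Y\le2T$ and $\mathbb E[w(Q^*)]\le2T-Y$. The expected total time is at most
$$2T+\frac{\lambda Y}{3}\le\left(2+\frac{2\lambda}3\right)T=2.55\,T.\qquad■$$

## 5 Deterministic Algorithms for k Processors

The $O(k\log^2k)$ algorithm of [10] carries the edge packing from one phase to the next. It queries some partly paid vertices early, following a recursive partition of the phases.

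We also keep the packing, but each processor simply queries its fullest vertices first. This is the greedy rule of the cup game of Dietz and Sleator [9]. Lemma 4 is a weighted form of the averaging argument for that game [1, 9]; see also [4, Appendix C]. To keep expensive vertices from blocking a processor, we pay nothing toward a vertex until the packing is large compared with its cost.

Fix rationals $a,\kappa>0$ with
$$1+a\kappa\le e^a.\tag{1}$$
The algorithm maintains a clock $C$ and a *fill* $f_v\in[0,1]$ for each vertex. All start at zero and are never reset. A vertex is *open* when $C\ge\kappa w(v)$, and *full* when $f_v=1$. For $i=1,\dots,k-1$, as long as some hyperedge is live, phase $i$ has two steps.

1. Take the residual edges $e$ in turn. While $e$ has no full vertex, advance $C$ at unit rate and raise $f_v$ at rate $1/w(v)$ for every open $v\in e$. Let $Y_i$ be the total advance of the clock in this step, and let $C_i=Y_1+\dots+Y_i$.
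2. In each part, list the unqueried vertices of positive fill in nonincreasing order of fill. Query the longest prefix of total cost at most $aY_i+C_i/\kappa$.

The closing phase follows. The algorithm runs in polynomial time, since on an edge $e$ the clock moves directly from $C$ to
$$\min_{v\in e}\big(\max(C,\kappa w(v))+w(v)(1-f_v)\big).$$

**Lemma 4** *Step 2 leaves no full vertex unqueried. Hence each of these phases is a covering phase.*

PROOF: Fix a part $V_j$. Lay its unqueried vertices along $[0,\infty)$ as consecutive intervals of lengths $w(v)$, in nonincreasing order of fill. Give fill zero to the rest of the half-line. For $M>0$, let $A_i^-(M)$ be the average fill on $[0,M]$ after Step 1 of phase $i$. Let $A_i(M)$ be the corresponding average after Step 2, with $A_0=0$ and $C_0=0$.

The integral of the fill over $[0,M]$ is the maximum of $\sum_v w(v)f_vx_v$ over $x_v\in[0,1]$ with $\sum_v w(v)x_v\le M$, where $v$ ranges over the unqueried vertices of $V_j$. An edge has at most one vertex in $V_j$, so Step 1 adds at most $Y_i$ to $\sum_{v\in V_j}w(v)f_v$. Therefore
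$$A_i^-(M)\le A_{i-1}(M)+Y_i/M.\tag{2}$$

A vertex of positive fill is open, so its cost is at most $C_i/\kappa$. Step 2 thus removes either all vertices of positive fill or a prefix of length at least $aY_i$. The fill is nonincreasing along the half-line, so in both cases
$$A_i(M)\le A_i^-(M+aY_i).\tag{3}$$

We prove by induction that $A_i(M)\le\frac1a\ln(1+aC_i/M)$ for all $M>0$. This holds for $i=0$. By (2) and the induction hypothesis,
$$A_i^-(M+aY_i)\le\frac1a\ln\frac{M+aC_i}{M+aY_i}+\frac{Y_i}{M+aY_i}\le\frac1a\ln\frac{M+aC_i}{M}.\tag{4}$$
The last step uses $t/(M+t)\le\ln(1+t/M)$ with $t=aY_i$, and it is strict if $Y_i>0$. Together, (3) and (4) complete the induction.

Suppose now that phase $i$ is the first to leave a full vertex unqueried, and that this happens in $V_j$. No unqueried vertex was full when the phase began, so $Y_i>0$. The chosen prefix and the next vertex in the list are all full, and together they cost more than $aY_i+C_i/\kappa$. Taking $M=C_i/\kappa$ in (4), and using (1), gives the contradiction
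$$1=A_i^-(M+aY_i)<\tfrac1a\ln(1+a\kappa)\le1.$$

Finally, every residual edge has a full vertex after Step 1, so the phase is a covering phase. ■

**Theorem 3** *For all $k\ge2$, the max problem has a deterministic polynomial-time online algorithm with ratio $2k(1+\ln(k+1))$. Another choice of parameters gives ratio $(1+o(1))k\ln k$ as $k\to\infty$.*

PROOF: The algorithm is correct by Lemmas 1 and 4.

Once $C\ge\kappa T$, all vertices of $S$ are open. Whenever the clock advances after that, the current residual edge contains an open vertex of $S$ that is not full. So $\sum_{v\in S}w(v)f_v$, taken over all of $S$, grows at least as fast as the clock. This sum never exceeds $w(S)\le kT$. Hence $C\le(\kappa+k)T$ throughout.

Phase $i$ takes at most $aY_i+C_i/\kappa$, and the closing phase takes at most $T$. The ratio is therefore at most
$$\left(a+\frac{k-1}{\kappa}\right)(\kappa+k)+1.\tag{5}$$

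Choose a rational $a$ with $\ln(k+1)\le a\le\ln(k+1)+\frac1{2k}$, and let $\kappa=k/a$. Then (1) holds, and (5) equals $2k(a+1)-a$. Since $a>1$, this is at most $2k(1+\ln(k+1))$.

For large $k$, choose instead $a=\lceil\ln k+\ln\ln k\rceil$ and $\kappa=k/\lceil\sqrt a\rceil$. Then $1+a\kappa\le1+k\sqrt a\le k\ln k\le e^a$. Now (5) is at most
$$k\,(a+\sqrt a+1)(1+1/\sqrt a)+1=(1+o(1))k\ln k.\qquad■$$

The explicit bound is smaller than the bounds of [10] for every $k\ge8$. When $|E|\le2^{O(k)}$, a different deterministic algorithm attains the optimal order $O(k)$.

**Theorem 4** *The max problem has a deterministic polynomial-time online algorithm with ratio $10(k+\log_2|E|)$ on instances with $E\ne\emptyset$.*

PROOF: See Appendix. ■

## 6 Randomized Algorithm for k Processors

Feder *et al.* [10, Theorem 16] showed that no randomized online algorithm has ratio below $(k+1)/2$, even on disjoint hyperedges with unit costs. We now match this order of growth on all instances.

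We make the expected length of each phase at most a constant times the expected cost it takes out of $S$, plus a constant times $T$. Since $T$ is unknown, we cannot simply ignore the vertices of cost greater than $T$. Instead we discount the probability of a vertex linearly in its cost. If $S$ contains a heavily discounted vertex, then $T$ is large enough to pay for the phase.

The algorithm runs the following phase $k-1$ times, or until no hyperedge is live, and then runs the closing phase.

1. Compute $Y$ and $z$ afresh by Lemma 2, and set $B=\frac52Y$.
2. For each unqueried vertex put $g_v=1-w(v)/B$, and define
$$(p_v,s_v)=\begin{cases}(1,\ w(v))&\text{if }z_v=1,\\ (g_vz_v,\ w(v)/g_v)&\text{if }z_v<1\text{ and }w(v)<B,\\ (0,\ w(v))&\text{otherwise.}\end{cases}$$
3. Draw $Q$ by Lemma 3 and query it.

In all three cases $s_v\ge w(v)$ and $s_vp_v\le w(v)z_v$, so Lemma 3 applies. A phase uses a number of arithmetic operations linear in the size of the instance.

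**Theorem 5** *For all $k\ge2$ and arbitrary costs, this randomized polynomial-time online algorithm solves the max problem. For any values fixed in advance, its expected ratio is at most $17(7k-2)/60<2k$.*

PROOF: The set $Q$ always contains the vertices with $z_v=1$. So each phase before the closing phase is a covering phase, and the algorithm is correct for every outcome of its coins.

Consider one such phase and condition on everything before it. This fixes $Y$, $B$, $z$ and $p$.

We first bound the length of the phase. Let $u$ be a vertex with $0<p_u<1$, and write $g=g_u\in(0,1)$. Then $w(u)=B(1-g)$ and $s_u=w(u)/g$. If $U<\pi_j$, then
$$w(u)-\pi_js_u\le B(1-g)\left(1-\frac Ug\right)=B\left(1+U-g-\frac Ug\right)\le B\big(1-\sqrt U\big)^2,$$
because $g+U/g\ge2\sqrt U$. This bound depends on neither $u$ nor $j$. Lemma 3 therefore gives
$$\ell(Q)\le Y+B\big(1-\sqrt U\big)^2.$$
Since $\int_0^1(1-\sqrt t)^2\,dt=\frac16$, we obtain
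$$\mathbb E[\ell(Q)]\le Y+\frac B6=\frac{17}{12}Y.\tag{6}$$

We next show that
$$\mathbb E[w(S\cap Q)]\ge Y-\frac25T.\tag{7}$$
If $T\ge B$, the right side is at most zero. If $T<B$, every unqueried $v\in S$ has $w(v)\le T<B$, and hence $p_v\ge(1-T/B)z_v$. The set $S$ does not depend on the coins, so Lemma 2(3) gives
$$\mathbb E[w(S\cap Q)]=\sum_{v\in S}w(v)p_v\ge\left(1-\frac TB\right)Y=Y-\frac25T.$$
This proves (7).

Let $Q_i$ be the set queried in phase $i$, with $Q_i=\emptyset$ if the algorithm has already stopped. Combining (6) and (7) and removing the conditioning gives, for $1\le i\le k-1$,
$$\mathbb E[\ell(Q_i)]\le\frac{17}{12}\left(\mathbb E[w(S\cap Q_i)]+\frac25T\right).$$

For the closing phase, Lemma 1 gives $\ell(Q^*)\le w(S\cap Q^*)$. The sets $Q_1,\dots,Q_{k-1},Q^*$ are disjoint, so the expected total time is at most
$$\frac{17}{12}\left(w(S)+\frac25(k-1)T\right)\le\frac{17}{12}\left(k+\frac25(k-1)\right)T=\frac{17(7k-2)}{60}\,T.\qquad■$$

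If no cost exceeds $W$, we may instead drop the discount and use $p_v=z_v$ and $s_v=w(v)$. Lemma 3 then gives $\ell(Q)\le Y+W(1-U)$, and Lemma 2 gives $\mathbb E[w(S\cap Q)]\ge Y$. The same summation bounds the expected time by $kT+(k-1)W/2$. As $W/T\to0$, the ratio approaches $k$, the guarantee obtained in [10] with preemption.

## 7 Open Problems

Is there a deterministic polynomial-time algorithm with ratio $O(k)$ on all instances? By Theorem 4, only instances with more than $2^{O(k)}$ hyperedges remain.

For randomized polynomial-time algorithms, the best coefficient of $k$ lies between $1/2$ and $119/60$, and we do not know its value. For two processors, the best polynomial-time ratio lies in $[2,\,2.88]$ for deterministic algorithms and in $[1.5,\,2.55]$ for randomized ones.

## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, "A proportionate fair scheduling rule with good worst-case performance", SPAA 2003.

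[2] A. Ageev and M. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee", J. Combinatorial Optimization 8 (2004).

[3] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem", J. Algorithms 2 (1981).

[4] M. A. Bender, M. Farach-Colton, and W. Kuszmaul, "Achieving optimal backlog in multi-processor cup games", STOC 2019; arXiv:1904.02861.

[5] L. Bouganim, F. Fabret, F. Porto, and P. Valduriez, "Processing queries with expensive functions and large objects in distributed mediator systems", ICDE 2001.

[6] R. Carmo, T. Feder, Y. Kohayakawa, E. Laber, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Querying priced information in databases: the conjunctive case", ACM Trans. Algorithms 3 (2007).

[7] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai, "Query strategies for priced information", J. Computer and System Sciences 64 (2002) 785–819.

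[8] C. Chekuri and A. Kumar, "Maximum coverage problem with group budget constraints and applications", APPROX 2004.

[9] P. Dietz and D. Sleator, "Two algorithms for maintaining order in a list", STOC 1987.

[10] T. Feder, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Online distributed predicate evaluation", manuscript, December 2003.

[11] E. Laber, O. Parekh, and R. Ravi, "Randomized approximation algorithms for query optimization problems on two processors", ESA 2002, LNCS 2461, 649–661.

[12] E. S. Laber, F. Porto, P. Valduriez, and R. Guarino, "Cherry picking: a data-dependency driven strategy for the distributed evaluation of expensive predicates", Tech. Rep. 01, Departamento de Informática, PUC-RJ, 2002.

[13] L. Pitt, "A simple probabilistic approximation algorithm for vertex cover", Tech. Rep., Yale University, 1985.

[14] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms", FOCS 2001.

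## Appendix

**Theorem 4.** *The max problem has a deterministic polynomial-time online algorithm with ratio $10(k+\log_2|E|)$ on instances with $E\ne\emptyset$.*

**Proof of Theorem 4.** We combine an exponential potential with the greedy rule for coverage under group budgets, as in Chekuri and Kumar [8].

Give each live hyperedge the *mass* $2^t$, where $t$ is the size of its residual edge, and let $\Phi$ be the total mass. The algorithm keeps a guess $\tau$, initially the least cost of an unqueried vertex. If any hyperedge is live, this initial guess is at most $T$ by Lemma 1.

To build a set $Q$, start with $Q=\emptyset$ and treat $j=1,\dots,k$ in turn. A *candidate* is an unqueried vertex of $V_j\setminus Q$ of cost at most $\tau$. Its *gain* is the mass of the live hyperedges that contain it and miss the current $Q$. While $w(Q\cap V_j)<\tau$ and a candidate exists, add a candidate with the largest gain per unit cost.

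If the final $Q$ meets live hyperedges of total mass at least $\Phi/2$, query it. Otherwise double $\tau$ without making any query. Repeat until no hyperedge is live.

We claim that $\tau$ is not doubled when $\tau\ge T$. Let $H_j$ be the total gain collected in part $j$. Let $X_j$ be the mass of the live hyperedges that miss the final $Q$ and contain an unqueried vertex of $S\cap V_j$.

Suppose $X_j>0$. The unqueried vertices of $S\cap V_j$ outside the final $Q$ have total cost at most $\tau$. They remain candidates throughout the treatment of part $j$, and at every step their gains sum to at least $X_j$. So every vertex chosen in part $j$ has gain at least $X_j/\tau$ per unit cost, and the loop ends with $w(Q\cap V_j)\ge\tau$. Thus $H_j\ge X_j$, which also holds when $X_j=0$.

By Lemma 1, the mass missed by $Q$ is at most $\sum_jX_j$. This is at most $\sum_jH_j$, the mass met by $Q$, which proves the claim.

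Hence $\tau<2T$ throughout, and each phase takes less than $2\tau<4T$. A phase at least halves the mass of every live hyperedge it meets, so it multiplies $\Phi$ by at most $\frac34$. Initially $\Phi\le2^k|E|$, and $\Phi\ge2$ while a hyperedge is live. The number of phases is therefore at most
$$\log_{4/3}(2^k|E|)<2.5\,(k+\log_2|E|),$$
which gives the stated ratio. The number of doublings is polynomial in the input length, so the algorithm runs in polynomial time. ■
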